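# CROSS-VALIDATED SOLUTIONS TO PERIODIC LINEAR OPERATOR EQUATIONS WHEN THE DATA ARE ROUNDED

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regularized solution of $\mathcal Kf=g$, with the parameter chosen by cross-validation, when the data are the values $g(j/n)$ rounded to multiples of $\delta$. No random error is present. The kernel is periodic with eigenvalues asymptotic to $|\nu|^{-2m}$, $m\ge1$, and $g$ is very smooth in the sense of Wahba.

For a prescribed sequence $\delta_n$ with $n^{2m}\delta_n\to\infty$ and $n\delta_n\le(\log n)^{-4}$, the white noise formulas hold with variance $\delta^2/12$, for almost every $g$ and for $n$ in a set of density one. The exceptions can be severe. Let $g$ satisfy a nondegeneracy condition on $g''$ and $g'''$. For $1<m\le2$, the cross-validated solution converges whenever $\delta=o(n^{-(4m+1)/(2m+3)})$, and this condition is sharp. For cubic splines the threshold is $n^{-9/7}$. For $m=1$, the white noise formulas hold whenever $n^2\delta\to\infty$ and $\delta=o(n^{-9/7})$, and the exponent is again sharp. The failures come from a resonance between the rounding unit and the slope of $g$ at an inflection point.

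## 1. Introduction.

Let $\mathcal K$ be a linear operator on a Hilbert space $\mathcal H_R$, of the form $(\mathcal Kh)(t)=(\eta_t,h)_R$ for $t\in[0,1]$, and put $Q(s,t)=(\eta_s,\eta_t)_R$. Integral operators of the first kind are the main example. Given approximate values $y_j$ of $g=\mathcal Kf$ at the nodes $j/n$, the regularized solution $f_{n,\lambda}$ minimizes

$$\frac1n\sum_{j=1}^n[(\mathcal Kh)(j/n)-y_j]^2+\lambda\|h\|_R^2 .$$

Wahba [16] proposed taking for $\lambda$ a minimizer $\hat\lambda$ of

$$V(\lambda)=\frac{n^{-1}\,y'(Q_n+n\lambda I)^{-2}y}{[\,n^{-1}\operatorname{Trace}(Q_n+n\lambda I)^{-1}]^2},\qquad Q_n=\big(Q(j/n,k/n)\big).\tag{1.1}$$

We minimize over $[0,\infty]$, extending $V$ by continuity. The result is judged by

$$T(\lambda)=\frac1n\sum_{j=1}^n[(\mathcal Kf_{n,\lambda})(j/n)-g(j/n)]^2,\qquad D(\lambda)=\|\mathcal K^+g-f_{n,\lambda}\|_R^2 ,$$

where $\mathcal K^+g$ is the solution of least norm.

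**Throughout, the kernel is periodic and $g$ is very smooth.** That is, with $e(x)=e^{2\pi ix}$,

$$Q(s,t)=\sum_{\nu\in\mathbb Z}\lambda_\nu e(\nu(s-t)),\qquad \lambda_\nu=\lambda_{-\nu}>0,\qquad |\nu|^{2m}\lambda_\nu\to1,\quad m\ge1,$$

and $g$ is a nonconstant real function with Fourier coefficients $\lambda_\nu\rho_\nu$, where $G=|||g|||^2=\sum|\rho_\nu|^2<\infty$. In this case weighted and ordinary cross-validation coincide. Up to scaling, $m=1$ includes numerical differentiation, and $m=2$ includes the recovery of $g''$ from a periodic cubic smoothing spline.

For white noise of fixed variance $\sigma^2$, the analysis in [16] leads to the value

$$\lambda_*=\Big[\frac{k_m\sigma^2}{4mGn}\Big]^{2m/(4m+1)},\qquad k_m=\int_{-\infty}^{\infty}\frac{dx}{(1+|x|^{2m})^2}.$$

The case $\sigma^2\to0$ is expressly excluded there.

We ask what the method does with a table of correctly rounded values. Let $y_j$ be the multiple of $\delta$ nearest to $g(j/n)$. We call $(n,\delta)$ a *table*, and all limits are taken along sequences of tables with $n\to\infty$ and $\delta\to0$. Put $\sigma^2=\delta^2/12$. We say that the *white noise formulas* hold if

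$$\hat\lambda\sim\lambda_*,\qquad T(\hat\lambda)\sim\min_\lambda T(\lambda)\sim(4m+1)G\lambda_*^2,\qquad D(\hat\lambda)\sim\frac{4m}{2m-1}G\lambda_* .\tag{1.2}$$

These statements concern the actual minimizer and the actual errors. They contain no expectations.

It is customary, following Bennett [2], to treat rounding errors as white when successive entries differ by many rounding units, which here means $n\delta\to0$. For cross-validation this rule turns out to be nearly right for typical tables, but it is not safe for all tables.

**Definition.** $g$ is *nondegenerate* if $g\in C^3$, the functions $g''$ and $g'''$ have no common zero, and $g'''\ne0$ almost everywhere.

The functions $\sin2\pi t$ and $\sin^32\pi t$ are examples. Our results, stated fully in Section 3, are as follows.

**Theorem 1.** If $\delta=\delta_n$ is prescribed, $n^{2m}\delta\to\infty$ and $n\delta\le(\log n)^{-4}$, then for almost every $g$, (1.2) holds along a set of $n$ of density one.

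**Theorem 2.** Let $g$ be nondegenerate. If $m=1$, $n^2\delta\to\infty$ and $n^{9/7}\delta\to0$, then (1.2) holds. If $1\le m\le2$ and $n^{4m+1}\delta^{2m+3}\to0$, then $D(\hat\lambda)\to0$.

**Theorem 3.** Let $g$ be nondegenerate, $n\delta\to0$ and $n^{9/7}\delta\to\infty$. After $n$ is changed by a suitable factor $1+o(1)$, we have $T(\hat\lambda)/\min T\to\infty$ and $D(\hat\lambda)\ge c\,n^{4m+1}\delta^{2m+3}$ for some $c>0$.

**Theorem 4.** If $g'\neq0$ almost everywhere and $n\delta\to\infty$, the fit reproduces the rounding errors and $D(\hat\lambda)$ does not tend to zero.

For example, take $m=2$ and $g(t)=\sin2\pi t$. The cross-validated second derivative converges in $\mathcal L_2$ whenever $\delta=o(n^{-9/7})$. Its error tends to infinity along suitable tables with $\delta\sim n^{-5/4}$.

The usual optimality theory for (1.1) and its variants assumes random errors. See Craven and Wahba [4], Li [11], Lukas [12] and, for spectral cut-off, Jahn and Kirilin [9]. Against arbitrary deterministic errors, no rule that ignores the error level can converge (Bakushinskii [1]). The closest earlier work is that of Kindermann and Raik [10], who treat deterministic errors under hypotheses on their spectral distribution. Lemma 1 below is a statement of that kind. Our main task is to determine when actual rounding errors have the required spectrum, and we know of no earlier theorem on cross-validation that does this.

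Several ingredients come from elsewhere. Expanding the rounding error in harmonics is standard in quantization theory (Gray [5]). Claasen and Jongepier [3] modelled its spectrum through the distribution of the slope of the signal, which predicts peaks at extreme slopes. Güntürk [6] applied exponential sums and discrepancy to a different quantizer. Theorem 4 is an instance of the familiar tendency of cross-validation to undersmooth positively correlated errors (Hart [7]).

## 2. The regularized solution. The spectrum of the rounding errors.

We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. Quantities such as $\lambda$ may vary with the table, and we pass to subsequences freely. The distance from $x$ to the nearest integer is $\langle x\rangle$.

For $-n/2<\nu\le n/2$ let $\tilde y_\nu=n^{-1}\sum_jy_je(-\nu j/n)$. Define $\tilde\epsilon_\nu$ in the same way from $\epsilon_j=y_j-g(j/n)$. The eigenvalues of $Q_n/n$ are

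$$\ell_\nu=\sum_p\lambda_{\nu+pn}=\lambda_\nu+O(n^{-2m})\asymp(1+|\nu|)^{-2m}.$$

We have $\tilde y_\nu=\ell_\nu\tilde\rho_\nu+\tilde\epsilon_\nu$, where $\tilde\rho_\nu$ is the average of the $\rho_{\nu+pn}$ with weights $\lambda_{\nu+pn}/\ell_\nu$. Thus $\sum|\tilde\rho_\nu|^2\le G$ and $\tilde\rho_\nu\to\rho_\nu$ for each $\nu$. It follows that $\tilde\rho\to\rho$ in $\ell^2$.

Put

$$s_\nu=\frac{\ell_\nu}{\ell_\nu+\lambda},\qquad B=\frac1n\sum s_\nu,\qquad z_\nu=s_\nu(\tilde\epsilon_\nu-\lambda\tilde\rho_\nu).$$

The Fourier coefficient of $\mathcal Kf_{n,\lambda}$ at $\nu+pn$ is $\lambda_{\nu+pn}\tilde y_\nu/(\ell_\nu+\lambda)$. Also $D=\|g-\mathcal Kf_{n,\lambda}\|_Q^2$, where $\|h\|_Q^2=\sum|h_\nu|^2/\lambda_\nu$; see [16, §3]. Therefore

$$T=\sum|z_\nu|^2,\qquad D=D_0+\sum\frac{|z_\nu|^2}{\ell_\nu},\tag{2.1}$$

$$V=\frac{\sum|z_\nu-\tilde\epsilon_\nu|^2}{(1-B)^2}=\sum a_\nu^2|\tilde y_\nu|^2,\qquad a_\nu=\frac{(\ell_\nu+\lambda)^{-1}}{n^{-1}\sum_\mu(\ell_\mu+\lambda)^{-1}}.\tag{2.2}$$

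Here $D_0=\sum_{\nu,p}\lambda_{\nu+pn}|\rho_{\nu+pn}-\tilde\rho_\nu|^2$. Replacing the average $\tilde\rho_\nu$ by $\rho_\nu$ can only increase this sum, so $D_0\lesssim n^{-2m}$. From (2.1) and (2.2),

$$D(\lambda)\le D_0+2G\lambda+2\sum\frac{\ell_\nu|\tilde\epsilon_\nu|^2}{(\ell_\nu+\lambda)^2},\qquad V(0)\lesssim n^{-4m}+\sum\Big(\frac{1+|\nu|}{n}\Big)^{4m}|\tilde\epsilon_\nu|^2.\tag{2.3}$$

Next let

$$v=\sum|\tilde\epsilon_\nu|^2\le3\sigma^2,\qquad b=\lambda^2\sum s_\nu^2|\tilde\rho_\nu|^2,\qquad U_i=\sum s_\nu^i|\tilde\epsilon_\nu|^2,\qquad U=2U_1-U_2 .$$

The functions $U_2\le U_1\le U$ are nonincreasing in $\lambda$. Both $\sqrt V$ and $\sqrt T$ are at least $\sqrt b-\sqrt v$, and both tend to zero at $\lambda=0$. Since $b$ stays away from zero when $\lambda$ does, *the minimizers of $V$ and $T$ tend to zero*.

If $\lambda\to0$, then $\sum(1-s_\nu)|\tilde\rho_\nu|^2\to0$. Hence $b=(1+o(1))G\lambda^2$, and by the Cauchy–Schwarz inequality the cross term in $\sum(1-s_\nu)^2|\tilde y_\nu|^2$ is $o(\lambda\sqrt{U_2})$. This gives

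$$(1-B)^2(V-v)=(1+o(1))G\lambda^2-(1+o(1))U+v(2B-B^2).\tag{2.4}$$

It is convenient to measure $\lambda$ by the smoothing length $L=n\lambda^{1/2m}$, counted in nodes. We write $\lambda(L)=(L/n)^{2m}$, and let $\hat L$ and $L_*$ correspond to $\hat\lambda$ and $\lambda_*$. Then

$$L_*\asymp n(\delta^2/n)^{1/(4m+1)}=(n^{2m}\delta)^{2/(4m+1)},\qquad s_\nu\asymp(1+L|\nu|/n)^{-2m}\quad(\lambda\le1).\tag{2.5}$$

If $\lambda\to0$ and $L\to\infty$, then $s_\nu-(1+|L\nu/n|^{2m})^{-1}\to0$ uniformly in $\nu$. Consequently

$$B\sim\tilde k_m/L,\qquad \tilde k_m=\int_{-\infty}^\infty\frac{dx}{1+|x|^{2m}}=\frac{2m}{2m-1}k_m .$$

The normalized cumulative periodogram of the errors is

$$F(x)=\sigma^{-2}\sum_{|\nu|\le nx}|\tilde\epsilon_\nu|^2 .$$

Given a sequence $L_0\ge1$, we call the errors *white up to length $L_0$* if $F(x)\sim2x$ for every sequence $x\in(0,\frac12]$ with $1/x=O(L_0)$. Equivalently, $F(x)/2x\to1$ uniformly on $[\eta/L_0,\frac12]$ for each $\eta>0$.

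**Lemma 1.** (a) If $L_*\to\infty$ and the errors are white up to length $L_*$, then (1.2) holds.

(b) If the errors are white up to length $L_0=o(L_*)$, and $L_0^{2m+1}\ge n^{2m}\delta^2$, then $D(\hat\lambda)\to0$.

*Proof.* In (a) put $L_0=L_*$. In both parts $L_*\to\infty$, so $n^{-2m}=o(\sigma)$. Also $v=\sigma^2F(\frac12)\sim\sigma^2$.

Suppose first that $L\to L_\infty<\infty$. Then $n^{-2m}(\ell_\nu+\lambda)^{-1}=\chi(\nu/n)+o(1)$ uniformly, where

$$\chi(x)=\Big(\sum_p|x+p|^{-2m}+L_\infty^{2m}\Big)^{-1},\qquad\chi(0)=0 .$$

This function is even, continuous and nonconstant. Since $\sum a_\nu^2\ell_\nu^2|\tilde\rho_\nu|^2\lesssim n^{-4m}$, whiteness gives $V/\sigma^2\to\int_0^1\chi^2/(\int_0^1\chi)^2>1$. Also $s_\nu\gtrsim1$ and $\lambda=o(\sigma)$. So in this case

$$V-v\gtrsim\sigma^2,\qquad T\gtrsim\sigma^2.\tag{2.6}$$

Suppose next that $L\to\infty$ and $L=O(L_0)$. Then $LF(x/L)\to2x$ for each $x>0$, and eventually $LF(x/L)\le3x$ for all $x\ge1$. With (2.5) this gives $U_1\sim\tilde k_m\sigma^2/L$ and $U_2\sim k_m\sigma^2/L$. Splitting the cross term of $T$ at $|\nu|=\eta n/L$, we find

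$$\Big|\sum s_\nu^2\tilde\rho_\nu\overline{\tilde\epsilon_\nu}\Big|\le\sigma\sqrt{GF(\eta/L)}+o(\sqrt{U_2}).$$

As $\eta$ is arbitrary, the sum is $o(\sigma/\sqrt L)$. By (2.1) and (2.4), with $\theta=\lambda/\lambda_*$,

$$V-v\sim T\sim G\lambda^2+\frac{k_m\sigma^2}{L}=G\lambda_*^2\big(\theta^2+4m\,\theta^{-1/2m}\big).\tag{2.7}$$

(a) If $\lambda\to0$ and $\theta\to\infty$, then $U\le U(\lambda_*)=o(\lambda^2)$, so $V-v$ and $T$ are at least $(1+o(1))G\lambda^2$. Together with (2.6) and (2.7), this shows that $\theta\to1$ at the minimizers of both $V$ and $T$. The first two assertions of (1.2) follow. Finally $D_0=o(\lambda_*)$, and at $\lambda=\hat\lambda$,

$$D-D_0=\frac1\lambda\sum s_\nu(1-s_\nu)|\tilde\epsilon_\nu-\lambda\tilde\rho_\nu|^2\sim\frac{U_1-U_2}{\lambda}\sim\frac{4m}{2m-1}G\lambda_* .$$

(b) By a diagonal argument, the errors are white up to some length $L_1=o(L_*)$ with $L_1/L_0\to\infty$. At $L_1$ we have $V-v\sim k_m\sigma^2/L_1$. Comparison with (2.6) and (2.7) shows that $\hat L/L_0\to\infty$. Put $L_2=\min(\hat L,L_1)$. At $\hat\lambda$, the first sum in (2.3) is at most

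$$U_1(\lambda(L_2))/\lambda(L_2)\asymp n^{2m}\delta^2L_2^{-2m-1}\to0.$$

The other two terms of that bound also tend to zero. ∎

We now use the form of the errors. Put

$$\psi(x)=\lfloor x+\tfrac12\rfloor-x,\qquad\varphi(x)=g(x/n)/\delta,\qquad P=\frac1{n\delta},\qquad H=n^2\delta .$$

Then $\epsilon_j=\delta\psi(\varphi(j))$, $\varphi'(x)=Pg'(x/n)$ and $\varphi''(x)=g''(x/n)/H$. Note that

$$n=PH,\qquad 1/\delta=P^2H,\qquad H^2/P^5=n^9\delta^7.$$

The Fourier coefficients of $\psi$ satisfy $c_0=0$ and $|c_k|=1/(2\pi|k|)$.

For a real function $u$ of period 1, define $F_u$ like $F$, with $\delta u(\varphi(j))$ in place of $\epsilon_j$. Then $\sqrt{F_u(x)}$ is a seminorm in $u$. Let

$$r_u(d)=\frac{12}{n}\sum_{j=1}^nu(\varphi(j+d))\,u(\varphi(j)).$$

We need two classical facts.

**(S)** (Selberg, Vaaler; [13, Ch. 1], [15].) Let $u$ be $\psi$ or the indicator of an arc, and let $N\geq1$. There are trigonometric polynomials $u^-\le u\le u^+$ of degree at most $N$ with $\int_0^1|u^\pm-u|\le1/(N+1)$. Their coefficients therefore differ from those of $u$ by at most $1/(N+1)$.

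**(C)** (van der Corput; [14, Lemma 4.4, Theorems 5.9 and 5.11].) Let $\phi$ be a real $C^3$ function on an interval of length $Y$, and let sums run over the integers in that interval.

- If $|\phi''|\ge\Lambda$, then $|\int e(\phi)|\lesssim\Lambda^{-1/2}$.
- If $|\phi''|\asymp\Lambda\le1$, then $|\sum e(\phi(j))|\lesssim Y\Lambda^{1/2}+\Lambda^{-1/2}$.
- If $|\phi'''|\asymp\Lambda$ and $Y\ge1$, then $|\sum e(\phi(j))|\lesssim Y\Lambda^{1/6}+Y^{1/2}\Lambda^{-1/6}$.

Apply (S) to the arc $[-x,x]$, with $N\ge1/x$. It shows that $F_u(x)$ lies between the two quantities

$$\Big(2x\pm\frac1{N+1}\Big)r_u(0)+\sum_{d=1}^N\beta^\pm_d\,r_u(d),\qquad|\beta_d^\pm|\lesssim\min(x,1/d),\tag{2.8}$$

where $\beta_d^\pm$ depends only on $d$, $x$ and $N$.

**Lemma 2.** Let $g$ be nondegenerate, $P\to\infty$ and $H\to\infty$. If $x\in(0,\frac12]$ and $1/x=O(\min(P,H^{2/5}))$, then

$$|F(x)-2x|\le C\sqrt{x/P}+o(x),$$

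where $C$ depends only on $g$.

*Proof.* Fix $J\ge1$. Let $\psi_J$ be the Fourier partial sum of $\psi$ of degree $J$, and let $\gamma_J=12\int_0^1\psi_J^2$. Then $\gamma_J\uparrow1$ as $J\to\infty$.

*Step 1: the first $J$ harmonics.* Fix $A\ge1$ and put $N=\lceil A/x\rceil$, so that $N=o(n)$. For $0\le d\le N$ and fixed integers $k,k'$, let

$$S_{kk'}(d)=\frac1n\sum_{j=1}^ne\big(k\varphi(j+d)+k'\varphi(j)\big).$$

Divide the circle into finitely many fixed arcs, on each of which either $|g''|$ is bounded below (first kind) or $|g'''|$ is bounded below (second kind).

Let $k+k'\ne0$. The phase is $\Phi(j/n)/\delta$, where $\Phi(t)=kg(t+d/n)+k'g(t)$ tends to $(k+k')g$ in $C^3$, uniformly in $d$. By (C), an arc of the first kind contributes $O(nH^{-1/2}+H^{1/2})$ to the sum.

In an arc of the second kind, the set where $\tau\le|\Phi''|<2\tau$ consists of at most two intervals of length $O(\tau)$. It contributes $O(n\tau^{3/2}H^{-1/2}+(H/\tau)^{1/2})$. Sum over dyadic $\tau\ge\delta^{1/3}$, and estimate the remaining $O(n\delta^{1/3})$ terms trivially. We obtain

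$$|S_{kk'}(d)|\lesssim H^{-1/2}+\delta^{1/3}=o(x).\tag{2.9}$$

The last step uses $xH^{1/2}\to\infty$ and $x^3/\delta=(xP)^2\,xH\to\infty$.

Now let $k'=-k\ne0$ and $d\ge1$. The phase has derivative $O(N/H)=o(x)$ with respect to $j$. Hence

$$S_{k,-k}(d)=\int_0^1e(kPd\,\Psi(t))\,dt+o(x),\qquad\Psi(t)=\frac nd\,[g(t+d/n)-g(t)].$$

Here $\Psi\to g'$ in $C^2$. Integrate by parts on arcs of the first kind and use (C) on the others. The integral is at most $C(Pd)^{-1/2}$ in modulus, with $C$ independent of $k$.

It follows that $r_{\psi_J}(0)\to\gamma_J$, and that $|r_{\psi_J}(d)|\le C(Pd)^{-1/2}+o(x)$ uniformly for $1\le d\le N$. In (2.8), $\sum|\beta^\pm_d|$ is bounded for fixed $A$, and $\sum|\beta_d^\pm|d^{-1/2}\lesssim\sqrt x$ uniformly in $A$. Since $A$ is arbitrary,

$$|F_{\psi_J}(x)-2\gamma_Jx|\le C\sqrt{x/P}+o(x),\tag{2.10}$$

with $C$ independent of $J$.

*Step 2: the remaining harmonics.* Put $u=\psi-\psi_J$. We claim that

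$$\lim_{J\to\infty}\ \limsup_{n\to\infty}\ F_u(x)/x=0.\tag{2.11}$$

By (2.9) and Weyl's criterion, the $\varphi(j)$ become equidistributed modulo 1. So $F_u(x)\le r_u(0)\to1-\gamma_J$, which proves (2.11) if $x$ is bounded below.

Assume then that $x\to0$, and put $L=\lfloor J^{-2/3}/(2x)\rfloor$. Let

$$w_j=\frac1L\Big(1-\frac{|j|}L\Big)_+,\qquad W(\alpha)=\sum_jw_je(j\alpha)=\Big(\frac{\sin\pi L\alpha}{L\sin\pi\alpha}\Big)^2 .\tag{2.12}$$

Since $W\ge4/\pi^2$ on $[-x,x]$, Parseval's identity gives

$$F_u(x)\lesssim\frac1n\sum_{i=1}^n\Big|\sum_jw_j\,u(\varphi(i+j))\Big|^2 .$$

Implied constants in the rest of this step do not depend on $J$.

Take any $t\in[i/n,(i+1)/n]$ and put $\alpha=Pg'(t)$. For $|j|\le L$ we have $|\varphi(i+j)-\varphi(i)-j\alpha|\le\tau$, where $\tau=O(L^2/H)$. The function $u(\zeta)+(2J+1)\zeta$ is nondecreasing, because $|\psi_J'|\le2J$. Therefore

$$u(\varphi(i)+j\alpha-\tau)-6J\tau\le u(\varphi(i+j))\le u(\varphi(i)+j\alpha+\tau)+6J\tau .$$

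In the outer expressions replace $\psi$ by its minorant and majorant of degree $L$ from (S). The coefficients of $\psi^\pm-\psi_J$ are $O(1/L)$ for $|k|\le J$, and $O(1/|k|)$ for $J<|k|\le L$. Thus

$$\Big|\sum_jw_j\,u(\varphi(i+j))\Big|\lesssim\Delta(\alpha)+\frac JL+\frac{JL^2}H,\qquad\Delta(\alpha)=\sum_{J<k\le L}\frac{W(k\alpha)}k .$$

Averaging over $t$ and $i$ gives

$$F_u(x)\lesssim\int_0^1\Delta(Pg'(t))^2dt+\frac{J^2}{L^2}+\frac{J^2L^4}{H^2}.\tag{2.13}$$

The function $g'$ has finitely many critical points, and $g'''\ne0$ at each. So the distribution of $g'(t)$ has bounded support and a density $\lesssim\sum_M|\zeta-M|^{-1/2}$ at $\zeta$, where $M$ runs over the critical values. Summing over the $O(P)$ integer translates, we see that $Pg'(t)$ modulo 1 has a density

$$\lesssim1+P^{-1/2}\sum_M\langle\alpha-PM\rangle^{-1/2}.\tag{2.14}$$

We integrate $\Delta^2$ against each part of (2.14). For $k\le k'$,

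$$\int_0^1W(k\alpha)W(k'\alpha)\,d\alpha=\sum_{kj=k'j'}w_jw_{j'}\le\frac1{L^2}+\frac{2\gcd(k,k')}{k'L}.$$

The sum $\sum_{k\le k'}\gcd(k,k')/k$ is at most $1+\log k'$ times the number of divisors of $k'$, and so is $O(k'^{1/4})$. Hence

$$\int_0^1\Delta^2\,d\alpha\lesssim\frac{\log^2L}{L^2}+\frac{J^{-3/4}}L .$$

For the singular part, note that $W\le1$ and that $W(k\alpha)^2$ has integral at most $1/(kL)$ over any interval of length $1/k$. Split the range of $\langle\alpha-\alpha_0\rangle$ at $1/(kL),1/k,2/k,\dots$. For any $\alpha_0$ and $k\le L$ this gives

$$\int_0^1\frac{W(k\alpha)^2}{\langle\alpha-\alpha_0\rangle^{1/2}}\,d\alpha\lesssim\frac1{\sqrt{kL}}+\frac1{kL}\sum_{i=1}^k\sqrt{\frac ki}\lesssim\frac1{\sqrt{kL}} .$$

By Minkowski's inequality, the singular part of (2.14) contributes $O((JLP)^{-1/2})$ to (2.13).

Inserting the value of $L$, we get

$$\frac{F_u(x)}x\lesssim J^{-1/12}+\frac{J^{-1/6}}{\sqrt{xP}}+\frac{J^{-2/3}}{x^5H^2}+o(1).$$

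Both $xP$ and $x^5H^2$ are bounded below, so (2.11) holds.

*Step 3.* We have $|\sqrt F-\sqrt{F_{\psi_J}}|\le\sqrt{F_u}$. By (2.10), $\limsup F_{\psi_J}(x)/x$ is bounded independently of $J$. The lemma follows from (2.10) and (2.11) on letting $J\to\infty$. ∎

**Lemma 3.** If $g$ is nondegenerate and $H\asymp1$, the errors are white up to length 1.

*Proof.* Fix $d\ge1$ and $(k,k')\ne(0,0)$. Apart from finitely many arcs of arbitrarily small total length, the circle is a finite union of arcs on which $|g'''|$ is bounded below. On these arcs the phase of $S_{kk'}(d)$ has third derivative of exact order $1/n$ if $k+k'\ne0$. If $k+k'=0$, its second derivative has exact order $1/n$. By (C), $S_{kk'}(d)\to0$.

The pairs $(\varphi(j),\varphi(j+d))$ therefore become equidistributed modulo 1. So $r_\psi(0)\to1$ and $r_\psi(d)\to0$. Now use (2.8) with $N$ fixed and arbitrarily large. ∎

## 3. Asymptotic properties of the cross-validation estimate for rounded data.

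We first say what is meant by almost every $g$. For $i=0,1,2$, fix $C^\infty$ functions $p_{1i}$ and $p_{2i}$ of period 1 that equal $t^i$ on $[0,\frac34]$ and on $[\frac12,\frac54]$, respectively. The next theorem describes a prevalent property, in the sense of [8].

**Theorem 1.** Let $m\ge1$, and let $\delta=\delta_n$ be a prescribed sequence such that

(1) $n^{2m}\delta_n\to\infty$,

(2) $n\delta_n\le(\log n)^{-4}$.

Let $g_0$ be any very smooth function. Then for Lebesgue almost every $\xi\in\mathbb R^6$, the function $g=g_0+\sum\xi_{ai}p_{ai}$ satisfies (1.2) as $n\to\infty$ through a set of integers of density one. This set may depend on $g$.

*Proof of Theorem 1.* Give the $\xi_{ai}$ independent distributions with density $(\sin\pi\zeta/\pi\zeta)^2$. This law has the same null sets as Lebesgue measure, and $Ee(\theta\xi_{ai})=0$ for $|\theta|\ge1$. We claim that for $N\le n/4$ and constants $|\beta_d|\le1$,

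$$E(r_\psi(0)-1)^2\lesssim\frac1n,\qquad E\Big|\sum_{d=1}^N\beta_d\,r_\psi(d)\Big|^2\lesssim\frac{N+H\log n}n.\tag{3.1}$$

It is enough to treat separately the terms $j\le n/2$ and $j>n/2$ in $r_\psi$. For either half, condition on the three coefficients that belong to the other half. At all the nodes involved,

$$\varphi(j)=\varphi_0(j)+\xi_{a0}/\delta+\xi_{a1}Pj+\xi_{a2}j^2/H,$$

with $\varphi_0$ fixed. Since $1/\delta\ge1$ and $P\ge1$, the expectation of $e(\sum k_l\varphi(j_l))$ vanishes unless

$$\sum k_l=0,\qquad\sum k_lj_l=0,\qquad\Big|\sum k_lj_l^2\Big|<H.\tag{3.2}$$

In particular, the $\varphi(j)$ in one half are uniform and pairwise independent modulo 1. This gives the first bound in (3.1).

For the second bound, expand the four factors $\psi$ in Fourier series. This is justified by using Fejér means and bounded convergence. The nodes are

$$(j_1,j_2,j_3,j_4)=(j,\ j+d,\ j+h,\ j+h+d'),\qquad 1\le d,d'\le N.$$

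Fix nonzero $k_1,\dots,k_4$ with $\kappa=k_1+k_2=-(k_3+k_4)$. Then (3.2) becomes

$$\kappa h=k_2d+k_4d',\qquad|k_2d^2+k_4d'^2+2k_4hd'-\kappa h^2|<H .$$

If $\kappa=0$, then $d'$ determines $d$ and leaves at most $1+H/d'$ values of $h$.

If $\kappa\ne0$, then $d$ and $d'$ determine $h$, and eliminating $h$ gives

$$|k_1k_2d^2-k_3k_4d'^2|<|\kappa|H .$$

Both $|k_1k_2|$ and $|k_3k_4|$ are at least $|\kappa|/2$. So if the smaller of $d,d'$ is $d_0$, the square of the larger lies in an interval of length at most $4H$. The larger then takes at most $1+2H/d_0$ values.

In both cases there are $O(N+H\log n)$ triples $(d,d',h)$, uniformly in the $k_l$. There are at most $n$ values of $j$. Finally,

$$\sum_{k_1+\dots+k_4=0}|c_{k_1}c_{k_2}c_{k_3}c_{k_4}|\lesssim\sum_\kappa\frac{\log^2(2+|\kappa|)}{(1+|\kappa|)^2}<\infty .$$

This proves (3.1).

Now take $N=\lceil(n^{2m}\delta)^{2/(4m+1)}\log n\rceil$. Then $N/L_*\to\infty$, and $N/n$ is bounded by a negative power of $n$. Fix $\eta\in(0,1)$ and consider the $O(\log n)$ points $x=\frac12(1+\eta)^{-i}$, $i\ge0$, with $x\ge1/(\eta N)$.

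Call $n$ bad if $|r_\psi(0)-1|>\eta$, or if at one of these points a sum over $d$ in (2.8) exceeds $\eta x$ in modulus. By (3.1), Chebyshev's inequality and (2), this has probability $O(\log^{-2}n)$. If $n$ is not bad, (2.8) and the monotonicity of $F$ give

$$F(x)/2x=1+O(\eta),\qquad 2/(\eta N)\le x\le\tfrac12 .$$

The sum of $1/n$ over the bad $n$ has finite expectation, so almost surely the bad $n$ have density zero. Let $\eta$ tend to zero through a sequence and diagonalize. We obtain a set of density one along which the errors are white up to length $L_*$. By (1), $L_*\to\infty$, and Lemma 1(a) applies. ∎

The next theorem has no exceptional set.

**Theorem 2.** Suppose $g$ is nondegenerate.

(a) If $m=1$, $n^2\delta\to\infty$ and $n^{9/7}\delta\to0$, then (1.2) holds.

(b) If $1\le m\le2$ and $n^{4m+1}\delta^{2m+3}\to0$, then $D(\hat\lambda)\to0$.

*Proof of Theorem 2.* (a) Here $L_*\asymp H^{2/5}\to\infty$. Also $H^{2/5}=o(P)$, since $H^2/P^5=n^9\delta^7$. By Lemma 2 the errors are white up to length $L_*$, and Lemma 1(a) applies.

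(b) If $n^m\delta\to0$, the first sum in (2.3) is $O(n^{2m}\delta^2)$ for every $\lambda$, and the result follows from $\hat\lambda\to0$.

Otherwise we may assume that $L_c=n(\delta^2/n)^{1/(2m+1)}$ is bounded below. Put $L_0=\max(1,L_c)$. We have

$$L_c^{2m+1}=n^{2m}\delta^2,\qquad(L_c/P)^{2m+1}=n^{4m+1}\delta^{2m+3}\to0,\qquad L_c=o(L_*).$$

Since $m\le2$, we also have $L_c\le n(\delta^2/n)^{1/5}=H^{2/5}$.

If $H\to\infty$, Lemma 2 shows that the errors are white up to length $L_0$. If $H$ is bounded, then $H\asymp1$ and $L_0\asymp1$, and Lemma 3 gives the same conclusion. Lemma 1(b) completes the proof. ∎

We now show why the exponents in Theorem 2 are needed. Near $t$, the first harmonic of the error has frequency $Pg'(t)$ modulo 1. At an inflection point this frequency is stationary, so power accumulates there. If the stationary value is an integer, the power lies near frequency zero, where cross-validation takes it for signal.

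**Definition.** A sequence of tables is *resonant* if, for some $t_0$ with $g''(t_0)=0$,

$$\big\langle g'(t_0)/(n\delta)\big\rangle=o(n\delta).$$

**Theorem 3.** Let $m\geq1$, and suppose

(1) $g$ is nondegenerate,

(2) $n\delta\to0$,

(3) $n^{9/7}\delta\to\infty$, or else $m>1$ and $n^{9/7}\delta$ is bounded away from zero.

If the tables are resonant, then

$$\hat\lambda/\lambda_*\to0,\qquad T(\hat\lambda)/\min_\lambda T(\lambda)\to\infty,\qquad D(\hat\lambda)\gtrsim n^{4m+1}\delta^{2m+3}.$$

Every sequence satisfying (2) and (3) can be made resonant by replacing $n$ with some $n'\sim n$, keeping $\delta$.

The last assertion allows $\delta$ to remain a power of ten. Note also that if $g$ has a horizontal inflection point, as $\sin^32\pi t$ does, then every sequence is resonant.

*Proof of Theorem 3.* By (2), (3) and (2.5),

$$P\to\infty,\qquad P=O(H^{2/5}),\qquad P=o(L_*).$$

For fixed $A\ge1$ put $L=\lceil AP\rceil$ and $\lambda^A=\lambda(L)$. Since $L\lambda(L)^2/\sigma^2\asymp(L/L_*)^{4m+1}$, we have $(\lambda^A)^2=o(\sigma^2/P)$. We first show that for large $n$,

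$$\frac{c\,\sigma^2}{P\sqrt A}\le U_2(\lambda^A)\le U(\lambda^A)\le\frac{C\sigma^2}{P\sqrt A},\tag{3.3}$$

with $c>0$ and $C$ independent of $A$.

By Lemma 2, eventually $F(x)\le3x+C\sqrt{x/P}$ for all $x\ge1/L$. By (2.5), $U\lesssim\sigma^2\sum_{i\ge0}4^{-i}F(2^i/L)$. This gives the upper bound.

For the lower bound, let $M=g'(t_0)$, let $p$ be the integer nearest to $PM$, and put $q=\lceil m\rceil$. Near $t_0$, $|g'(t)-M|$ is asymptotic to a positive multiple of $(t-t_0)^2$. So just to the right of $t_0$ there is an interval $I$, of length $\asymp(LP)^{-1/2}$, on which

$$\frac1{40qL}\le P|g'(t)-M|\le\frac1{20qL}.$$

Resonance gives $|PM-p|=o(1/L)$. Also $L\sup|\varphi''|=O(L/H)=o(1/L)$. Hence, within distance $qL$ of $nI$, the derivative of $\varphi(\zeta)-p\zeta$ has constant sign and modulus between $1/(50qL)$ and $1/(10qL)$.

On $nI$ this function passes through $\asymp n|I|/L$ unit intervals. That number tends to infinity, since for fixed $A$ it has order $H/P$. Each full passage contains at least $qL-1$ integers $i$ with $\varphi(i)\in[0.2,0.3]$ modulo 1. For such $i$,

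$$\psi(\varphi(i+j))\le-0.1\qquad(|j|\le qL).$$

Average the errors using the $q$-fold convolution of the weights (2.12). The average is at most $-0.1\,\delta$ at $\gtrsim n|I|$ nodes. By Parseval's identity,

$$\sum W(\nu/n)^{2q}|\tilde\epsilon_\nu|^2\gtrsim\sigma^2(LP)^{-1/2}.$$

Since $W(\nu/n)^q\lesssim(1+L|\nu|/n)^{-2q}\lesssim s_\nu$, this proves (3.3).

We now locate $\hat\lambda$. At $\lambda^A$, (2.4) and (3.3) give

$$(1-B)^2(V-v)\le\frac{\sigma^2}P\Big(\frac CA-\frac c{\sqrt A}+o(1)\Big).$$

Choosing $A$ large, we find $c_0>0$ such that $V(\hat\lambda)-v\le-c_0\sigma^2/P$ eventually.

On the other hand, suppose $\hat\lambda\ge\lambda^{A_1}$ along a subsequence. Then $B(\hat\lambda)\to0$, and (2.4) gives

$$V(\hat\lambda)-v\ge-2U(\lambda^{A_1})\ge-\frac{2C\sigma^2}{P\sqrt{A_1}}.$$

For large $A_1$ this is a contradiction. So $\hat\lambda\le\lambda^{A_1}=o(\lambda_*)$ eventually.

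It follows that $\sqrt{T(\hat\lambda)}\ge\sqrt{U_2(\lambda^{A_1})}-\lambda^{A_1}\sqrt G$. Thus $T(\hat\lambda)\ge c_1\sigma^2/P$ for some $c_1>0$. But for every fixed $A$,

$$\min T\le2U_2(\lambda^A)+2G(\lambda^A)^2\le\frac{\sigma^2}{P}\Big(\frac{2C}{\sqrt A}+o(1)\Big).$$

Hence $T(\hat\lambda)/\min T\to\infty$.

Next, $s_\nu(\lambda^A)>\frac12$ when $\ell_\nu>\lambda^A$. For a sufficiently large fixed $A$, therefore,

$$\sum_{\ell_\nu>\lambda^A}|z_\nu(\hat\lambda)|^2\le8U_2(\lambda^A)+2G\hat\lambda^2\le\tfrac12T(\hat\lambda).$$

By (2.1),

$$D(\hat\lambda)\ge\frac{T(\hat\lambda)}{2\lambda^A}\gtrsim\frac{\delta^2n^{2m}}{P^{2m+1}}=n^{4m+1}\delta^{2m+3}.$$

For the last assertion, take $M=\max g'>0$, $p=\lceil PM\rceil$ and $n'=\lfloor M/(p\delta)\rfloor$. Then $n'\sim n$ and $M/(n'\delta)=p+O(P/n)$. Since $P/n=1/H=o(1/P)$, the new tables are resonant. ∎

**Corollary.** Let $1<m\le2$, let $g$ be nondegenerate, and let $\bar\delta_n>0$ tend to zero. Then $D(\hat\lambda)\to0$ along every sequence of tables with $\delta\le\bar\delta_n$ if and only if

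$$\bar\delta_n=o\big(n^{-(4m+1)/(2m+3)}\big).$$

*Proof.* Sufficiency is Theorem 2(b). For necessity put $a=(4m+1)/(2m+3)$, so that $1<a\le9/7$. Suppose $\bar\delta_n\ge2cn^{-a}$ along a subsequence, with $c>0$. Take $\delta=(\max g')/(np)$, choosing the integer $p$ so that $\delta\sim cn^{-a}$. These tables are resonant, and Theorem 3 gives $D(\hat\lambda)\gtrsim1$. ∎

It remains to consider tables in which successive entries are usually equal.

**Theorem 4.** Suppose $m\ge1$, $g'\ne0$ almost everywhere, and $n\delta\to\infty$. Then

$$T(\hat\lambda)\sim\sigma^2,\qquad\min_\lambda T(\lambda)=o(\sigma^2),\qquad D(\hat\lambda)\gtrsim\delta^{2-2m}.$$

*Proof of Theorem 4.* Now $P\to0$. Fix $A$ and put $L=\lceil A/P\rceil$, so that $L=o(n)$. A very smooth function is $C^1$. Hence, uniformly in $i$ and in $0\le j\le L$,

$$\varphi(i+j)=\varphi(i)+jPg'(i/n)+o(1).$$

Let $u$ be a piecewise Lipschitz function of period 1. Uniformly over the nodes with $|g'(i/n)|\ge\eta$, comparison with the integral gives

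$$\frac1L\sum_{j=1}^Lu(\varphi(i+j))=\frac1A\int_0^Au\big(\varphi(i)+\zeta g'(i/n)\big)\,d\zeta+o(1)=\int_0^1u+O\Big(\frac1{A\eta}\Big)+o(1).$$

The upper limit of the proportion of other nodes tends to zero with $\eta$. Averaging over $i$ shows that the $\varphi(j)$ become equidistributed modulo 1, so $v\sim\sigma^2$. Taking $u=\psi$ and using Parseval's identity for these moving averages, we also get

$$\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sigma^{-2}\sum_{|\nu|\le1/(3A\delta)}|\tilde\epsilon_\nu|^2=0.\tag{3.4}$$

The steps $\varphi(j+1)-\varphi(j)$ tend to zero uniformly. By equidistribution, only $o(n)$ of them cross a jump of $\psi$. Thus $n^{-1}\sum(\epsilon_{j+1}-\epsilon_j)^2=o(\sigma^2)$, which implies $\sum(\nu/n)^2|\tilde\epsilon_\nu|^2=o(\sigma^2)$.

By (2.3), $V(0)=o(\sigma^2)$. By (2.2), it follows that $\sum|z_\nu(\hat\lambda)-\tilde\epsilon_\nu|^2=o(\sigma^2)$, and so $T(\hat\lambda)\sim\sigma^2$. By (3.4), for large $A$ at least half of $T(\hat\lambda)$ comes from $|\nu|>1/(3A\delta)$. There $\ell_\nu\lesssim\delta^{2m}$, and (2.1) gives the bound on $D$.

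Finally take $\lambda=\delta^{3/2}$. For each $A$, $s_\nu\to0$ uniformly on $|\nu|>1/(3A\delta)$. Hence $U_2=o(\sigma^2)$ by (3.4), and $T\le2U_2+2G\lambda^2=o(\sigma^2)$. ∎

## 4. Generalizations and limits.

Lemmas 2 and 3 and the estimate (3.1) concern only the rounded table. They do not involve $\mathcal K$, and so are available for other filters and other rules for choosing $\lambda$. Lemma 1 uses the Fourier eigenvectors of $Q_n$, and we have not treated nonperiodic kernels.

The restrictions on $m$ in Theorem 2 come from the length $H^{2/5}$ in Lemma 2. Beyond that length, the linearization error in (2.13) is too large. Thus for $m>1$ we have not determined when (1.2) holds without exceptions. For $m>2$, Theorem 3 gives divergence along resonant tables with $n\delta\to0$ and $\delta\gtrsim n^{-9/7}$, but we have not determined the convergence threshold. The transition $n\delta\asymp1$ is also not covered.

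## 5. Other methods.

The divergence in Theorems 3 and 4 is due to the choice of $\lambda$. By (2.3), the choice $\lambda=\delta$ gives $D=O(\delta+n^{-2m})$ for every table. When (1.2) holds and $L_*\to\infty$, cross-validation improves on that guarantee, since then $D(\hat\lambda)\asymp\delta/\sqrt{L_*}$.

The rounding unit is usually known, so one might minimize the unbiased risk criterion $(1-B)^2V+2\sigma^2B$ with $\sigma^2=\delta^2/12$. This does not remove the resonance. Its minimizer tends to zero by the argument of Section 2. After $v$ is subtracted, the criterion equals the right side of (2.4) with the last term replaced by $2\sigma^2B$. The proof of Theorem 3 uses only that this term is nonnegative and $O(\sigma^2B)$. All the conclusions of Theorem 3 therefore hold for this rule as well.

## REFERENCES

[1] A. B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, USSR Comput. Math. Math. Phys. 24 (1984), 181–182.

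[2] W. R. Bennett, Spectra of quantized signals, Bell System Tech. J. 27 (1948), 446–472.

[3] T. A. C. M. Claasen and A. Jongepier, Model for the power spectral density of quantization noise, IEEE Trans. Acoust. Speech Signal Process. 29 (1981), 914–917.

[4] P. Craven and G. Wahba, Smoothing noisy data with spline functions, Numer. Math. 31 (1979), 377–403.

[5] R. M. Gray, Quantization noise spectra, IEEE Trans. Inform. Theory 36 (1990), 1220–1244.

[6] C. S. Güntürk, Approximating a bandlimited function using very coarsely quantized data: improved error estimates in sigma-delta modulation, J. Amer. Math. Soc. 17 (2004), 229–242.

[7] J. D. Hart, Kernel regression estimation with time series errors, J. Roy. Statist. Soc. Ser. B 53 (1991), 173–187.

[8] B. R. Hunt, T. Sauer and J. A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992), 217–238.

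[9] T. Jahn and M. Kirilin, Convergence of generalized cross-validation with applications to ill-posed integral equations, arXiv:2506.14558 (2025).

[10] S. Kindermann and K. Raik, Heuristic parameter choice rules for Tikhonov regularisation with weakly bounded noise, arXiv:1809.06108 (2018).

[11] K.-C. Li, Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing, Ann. Statist. 14 (1986), 1101–1112.

[12] M. A. Lukas, Asymptotic optimality of generalized cross-validation for choosing the regularization parameter, Numer. Math. 66 (1993), 41–66.

[13] H. L. Montgomery, Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis, Amer. Math. Soc., Providence (1994).

[14] E. C. Titchmarsh, The Theory of the Riemann Zeta-Function, 2nd ed., Oxford University Press (1986).

[15] J. D. Vaaler, Some extremal functions in Fourier analysis, Bull. Amer. Math. Soc. 12 (1985), 183–216.

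[16] G. Wahba, Practical approximate solutions to linear operator equations when the data are noisy, Technical Report 430, Department of Statistics, University of Wisconsin–Madison (1975); SIAM J. Numer. Anal. 14 (1977), 651–667.
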